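\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsthm,amsmath,amsfonts}

\def\P{\mathsf{P}}
\def\E{\mathsf{E}}
\def\M{\mathsf{M}}
\def\1{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A short proof of the stability criterion for multi-class retrial systems with constant retrial rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stability criterion of Avrachenkov, Morozov and Nekrasova for a bufferless single-server two-class retrial system with Poisson inputs, exponential retrials at constant rates, and general class-dependent service times with finite means. Both directions follow from one linear identity for the mean increments of the orbits. The proof applies unchanged to any finite number of classes.
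\end{abstract}

\noindent\textbf{Key words:} retrial queues, constant retrial rate, multi-class queues, stability, monotonicity

\section{Introduction}

This work concerns a single server with no waiting room, fed by $K$ independent Poisson streams of customers. A class-$k$ customer arrives at rate $\lambda_k$ and, if blocked, enters orbit $k$. A non-empty orbit $k$ sends its oldest customer back to the server after exponential times with rate $\alpha_k$, whatever its size. Service times have general class-dependent distributions with finite means, and $\rho$ is the total load. For background on retrial queues, see \cite{Falin,Artalejo}.

Avrachenkov, Morozov and Nekrasova \cite[Theorem 1]{AMN} proved that for $K=2$ the system is ergodic if and only if $\rho<\alpha_k/(\lambda_k+\alpha_k)$ for each $k$. Our contribution is an elementary proof of this theorem, valid for every $K$. The idea is to let an empty orbit go on making attempts, which do nothing, and to count these attempts as steps of the embedded chain. The chain then becomes monotone. Started from the empty state, it has non-negative mean increments, so the balance equation behind the necessity of the condition turns into an inequality. That inequality and Kolmogorov's zero--one law give sufficiency.

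The paper is organized as follows. Section~\ref{sec:desc} describes the system and the monotone chain. Section~\ref{subsec:equiv} shows that the relevant notions of stability agree, and Section~\ref{subsec:main} proves the criterion. Section~\ref{subsec:balk}, which is not needed for the proof, treats balking. The two textbook results that we use are stated in the Appendix.

We name the closest earlier work here and compare methods in Section~\ref{sec:compare}. The single-class system is studied in \cite{Fayolle,MMOR}. Necessity of the condition for all $K$ is due to \cite{AMNS}, and sufficient conditions that are in general stronger appear in \cite{AMS,PEVA}. Two classes with a common exponential service time are treated in \cite{ANY}, and two classes with general service times in \cite{Dimitriou,AMN}. Our tools are classical. The backward iteration, with a zero--one law for its limit, goes back to Loynes \cite{Loynes}. The use of monotonicity from the empty state to obtain first-moment inequalities comes from the theory of polling systems, in particular from Fricker and Ja\"{\i}bi \cite{FJ}; see also \cite{BS}.

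\section{System description}
\label{sec:desc}

Fix $K\ge1$ and rates $\lambda_k,\alpha_k\in(0,\infty)$, $k=1,\dots,K$. Class-$k$ service times are i.i.d.\ copies of $S^{(k)}\ge0$, with $\E S^{(k)}=1/\mu_k\in(0,\infty)$. Inputs, service times and retrial times are mutually independent. An arrival or a retrial that finds the server idle starts service at once. An arrival that finds it busy joins the orbit of its class, and a retrial that finds it busy changes nothing. Put
$$
\rho_k=\frac{\lambda_k}{\mu_k},\qquad \rho=\sum_k\rho_k,\qquad
\lambda=\sum_k\lambda_k,\qquad \Lambda=\sum_k(\lambda_k+\alpha_k).
$$
Vectors $x=(x^{(1)},\dots,x^{(K)})$ are compared componentwise, $|x|=\sum_k|x^{(k)}|$, and $e_k$ is the $k$-th unit vector.

Let $X_n\in\mathbb{Z}_+^K$ be the vector of orbit sizes just after the $n$-th departure. The system is called \emph{ergodic} if the Markov chain $\{X_n\}$ is positive recurrent. In continuous time, the system regenerates whenever an arrival finds it completely empty, and $T$ denotes a generic regeneration period.

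\subsection{Transitions of the embedded chain}

Give orbit $k$ a Poisson clock with rate $\alpha_k$ that runs at all times. A ring is a retrial if the orbit is non-empty. Otherwise it is \emph{void} and has no effect. Since retrial times are exponential, this describes the same system.

A \emph{step} starts with the server idle and waits for the next arrival or ring. If this is a void ring, the step ends immediately. Otherwise a service begins, and the step ends when that service is completed. Let $Y_n$ be the vector of orbit sizes after $n$ steps. Thus $\{X_n\}$ is $\{Y_n\}$ with the void steps deleted.

Let $A_k$ be the vector counting the arrivals of each class during one class-$k$ service, so that $\E A_k^{(j)}=\lambda_j/\mu_k$. By the memoryless property we may write $Y_n=\varphi_n(Y_{n-1})$, where $\varphi_1,\varphi_2,\dots$ are i.i.d.\ copies of the random map
\begin{equation}\label{map}
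\varphi(x)=
\begin{cases}
x+A_k & \text{with probability } \lambda_k/\Lambda,\\
x+(A_k-e_k)\,\1(x^{(k)}>0) & \text{with probability } \alpha_k/\Lambda,
\end{cases}
\qquad k=1,\dots,K.
\end{equation}
Here one of the $2K$ alternatives is chosen independently of the vectors $A_k$, and the same choice and the same $A_k$ are used for all $x$.

The map has two properties. First, it is \emph{monotone}:
\begin{equation}\label{mono}
x\le y\quad\Longrightarrow\quad \varphi(x)\le\varphi(y).
\end{equation}
Indeed, $x$ and $y$ receive the same increment unless clock $k$ rings and $x^{(k)}=0<y^{(k)}$. In that case $\varphi(x)=x\le y-e_k\le\varphi(y)$. Second, its increments have an integrable bound that does not depend on $x$:
\begin{equation}\label{jump}
|\varphi(x)-x|\le\xi:=1+\sum_k|A_k|,\qquad \E\xi<\infty.
\end{equation}

Each $A_k$ takes every value in $\mathbb{Z}_+^K$ with positive probability. Hence both chains can move from $0$ to any state, including $0$, and from $x$ to $x-e_k$ whenever $x^{(k)}>0$. They are therefore irreducible and aperiodic.

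\section{Stability criterion}

\subsection{Stability of the embedded chains and of the continuous-time process}
\label{subsec:equiv}

\begin{lemma}\label{lem}
The following are equivalent: (a) $\{Y_n\}$ has a stationary distribution; (b) $\{X_n\}$ is positive recurrent; (c) $\E T<\infty$.
\end{lemma}

\begin{proof}
Let $r(x)\in[\lambda/\Lambda,1]$ be the probability that a step from $x$ is not void. The transition matrices of the two chains satisfy
$$
Q_Y(x,y)=r(x)\,Q_X(x,y)+(1-r(x))\,\1(x=y).
$$
So $\nu$ is a finite invariant measure for $Q_Y$ if and only if $r\nu$ is one for $Q_X$. By Theorem~A, (a) and (b) are equivalent.

The number $\theta$ of arrivals in a regeneration period equals the number of departures in it, which is the return time of $\{X_n\}$ to $0$. Let $\tau_i$ be the time between the $i$-th arrival of the period and the next arrival. It is independent of the event $\{\theta\ge i\}$, so $\E T=\sum_i\E[\tau_i\1(\theta\ge i)]=\E\theta/\lambda$, whether finite or not. Hence (b) and (c) are equivalent.
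\end{proof}

\subsection{Stability of the embedded Markov chain}
\label{subsec:main}

We first compute the mean increment in one step. For a random state $Y\in\mathbb{Z}_+^K$ independent of $\varphi$, put
$$
p_k=\P(Y^{(k)}>0),\qquad \M_k=\Lambda\,\E\big[\varphi(Y)^{(k)}-Y^{(k)}\big].
$$
The step contains a class-$j$ service with probability $(\lambda_j+\alpha_jp_j)/\Lambda$, and it takes a customer out of orbit $k$ with probability $\alpha_kp_k/\Lambda$. Therefore
\begin{equation}\label{drift}
\M_k=\lambda_k\beta-\alpha_kp_k,\qquad\text{where}\quad
\beta=\rho+\sum_j\frac{\alpha_jp_j}{\mu_j}.
\end{equation}
It follows that $\sum_j\M_j/\mu_j=\rho\beta-(\beta-\rho)=\rho-(1-\rho)\beta$. Eliminating $\beta$ gives, for every $k$,
\begin{equation}\label{key}
(1-\rho)\M_k+\lambda_k\sum_j\frac{\M_j}{\mu_j}
=\lambda_k\rho-\alpha_k(1-\rho)\,p_k .
\end{equation}

\begin{theorem}\label{main}
The $K$-class system of Section~\ref{sec:desc} is ergodic (equivalently, $\E T<\infty$) if and only if
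\begin{equation}\label{crit}
\rho<\min_{1\le k\le K}\frac{\alpha_k}{\lambda_k+\alpha_k}.
\end{equation}
\end{theorem}

For $K=2$ this is Theorem~1 of \cite{AMN}, where the ratio is written as $\hat\rho_k/(\rho_k+\hat\rho_k)$ with $\hat\rho_k=\alpha_k/\mu_k$.

\begin{proof}
Condition \eqref{crit} says that $\lambda_k\rho<\alpha_k(1-\rho)$ for all $k$. By Lemma~\ref{lem}, we must show that it holds exactly when $\{Y_n\}$ has a stationary distribution.

\medskip\noindent\emph{Sufficiency.}
Assume \eqref{crit}, so that $\rho<1$, and let $Y_0=0$. Compose the maps in reverse order:
$$
Z_n=\varphi_1\circ\varphi_2\circ\dots\circ\varphi_n(0).
$$
Then $Z_n$ has the same law as $Y_n$. Since $\varphi_{n+1}(0)\ge0$, monotonicity \eqref{mono} gives $Z_{n+1}\ge Z_n$. So $Z_n$ increases to a limit $Z$, whose components may a priori be infinite.

In particular $\E Y_{n+1}\ge\E Y_n$, and these means are finite by \eqref{jump}. Thus for $Y=Y_n$ all the $\M_j$ are non-negative, and \eqref{key} yields
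$$
\P(Z_n^{(k)}>0)=\P(Y_n^{(k)}>0)\le\frac{\lambda_k\rho}{\alpha_k(1-\rho)}<1 .
$$
The bound does not depend on $n$, so $\P(Z^{(k)}=0)>0$ for each $k$.

Now fix $m$. By \eqref{jump}, for all $n>m$,
$$
\big|Z_n-\varphi_{m+1}\circ\dots\circ\varphi_n(0)\big|\le\xi_1+\dots+\xi_m<\infty,
$$
where $\xi_i$ is the bound belonging to $\varphi_i$. Hence the event $\{Z^{(k)}<\infty\}$ is determined by $\varphi_{m+1},\varphi_{m+2},\dots$, for every $m$. It has positive probability, so it has probability one by the zero--one law (Theorem~B).

Almost surely, then, $Z$ is finite and $Z_n=Z$ for all large $n$. So the law $\nu_n$ of $Y_n$ converges in total variation to the law $\nu$ of $Z$. Passing to the limit in $\nu_{n+1}=\nu_nQ_Y$ shows that $\nu$ is stationary.

\medskip\noindent\emph{Necessity.}
Let $Y$ have a stationary distribution and be independent of $\varphi$. For each $m$, the difference
$$
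\min\big(\varphi(Y)^{(k)},m\big)-\min\big(Y^{(k)},m\big)
$$
has mean zero and absolute value at most $\xi$. Letting $m\to\infty$, dominated convergence gives $\M_k=0$ for all $k$. Then \eqref{key} reads
$$
\lambda_k\rho=\alpha_k(1-\rho)\,p_k .
$$
The left side is positive, so $\rho<1$. Also $p_k\le1-\P(Y=0)<1$ by Theorem~A. Hence $\lambda_k\rho<\alpha_k(1-\rho)$.
\end{proof}

\noindent\textbf{Remark.} The void steps are needed, because $\{X_n\}$ itself need not be stochastically monotone. Take $K=2$ and $q_k=\E e^{-\lambda S^{(k)}}$. Then
$$
Q_X(0,0)=\frac{\lambda_1q_1+\lambda_2q_2}{\lambda},\qquad
Q_X(e_2,0)=\frac{\alpha_2q_2}{\lambda+\alpha_2}.
$$
If $q_1<q_2$ and $\alpha_2$ is large, the second probability exceeds the first.

\subsection{Stability of a system with balking}
\label{subsec:balk}

Suppose now that a blocked class-$k$ arrival joins its orbit with probability $b_k\in(0,1]$, independently of everything else, and is otherwise lost. Put $\rho_b=\sum_kb_k\rho_k$.

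\begin{corollary}
In the system with balking, $\{X_n\}$ is positive recurrent if and only if $b_k\lambda_k\rho<\alpha_k(1-\rho_b)$ for all $k$.
\end{corollary}

\begin{proof}
Let $A_k$ count only the arrivals that join an orbit. Then \eqref{map}--\eqref{jump}, irreducibility, and the equivalence of (a) and (b) in Lemma~\ref{lem} are unchanged. In \eqref{drift} we get $\M_k=b_k\lambda_k\beta-\alpha_kp_k$ with the same $\beta$, so \eqref{key} becomes
$$
(1-\rho_b)\M_k+b_k\lambda_k\sum_j\frac{\M_j}{\mu_j}=b_k\lambda_k\rho-\alpha_k(1-\rho_b)\,p_k .
$$
The proof of Theorem~\ref{main} now applies with $b_k\lambda_k\rho$ in place of $\lambda_k\rho$ and $1-\rho_b$ in place of $1-\rho$.
\end{proof}

The condition stated in Section~3.3 of the arXiv version of \cite{AMN} amounts to $\lambda_k\rho_b<\alpha_k(1-\rho_b)$, $k=1,2$. It agrees with the corollary when $b_1=b_2$ and needs the above correction otherwise.

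\section{Comparison with known stability results}
\label{sec:compare}

The sufficiency proof in \cite{AMN} computes the drift of $\{X_n\}$ in the interior of the quadrant and on both axes. It then invokes the classification of random walks in the quarter plane \cite[Theorem 3.3.1]{FMM}, evaluates two determinants, and merges three ergodic cases into \eqref{crit}. Necessity is quoted from \cite{AMNS}. The proof above needs no classification theorem, no Lyapunov function and no distinction between parameter regimes, and it includes necessity. Our necessity argument is a form of the flow balance of \cite{AMNS}.

Comparison arguments have been applied to this model before. In \cite{AMS} the system is dominated by one whose orbits never run out of customers. Every ring that finds the server idle then occupies it, and the resulting condition is in general stronger than \eqref{crit}. A void ring occupies nothing, so our construction loses nothing. Monotonicity also appears in \cite[Section 4.1]{AMN}, in connection with partial stability, where it is checked for $\{X_n\}$ between states with both orbits non-empty. The Remark above shows that it can fail at the boundary.

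The chain $\{Y_n\}$ closely resembles a polling system with random routing and at most one service per visit, a void ring being a visit to an empty queue. Ergodicity criteria for such systems are known \cite{BS,FL}. Fayolle and Lasgouttes \cite[Theorem 5]{FL} treat a broad class of them through induced chains and the second vector field, and the linear combination on the left of \eqref{key} corresponds to their function (4.10). It may well be possible to derive \eqref{crit} from their theorem, at the cost of that machinery. We use no result from the polling literature.

For $K\ge3$, the retrial literature known to us contains the necessity of \eqref{crit} \cite{AMNS} and sufficient conditions such as $\rho<\min_k\alpha_k/(\alpha_k+\lambda)$ \cite{PEVA}. Theorem~\ref{main} closes the gap between them.

\section*{Appendix}

The following standard results are used above; see, for example, \cite{Durrett}.

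\medskip\noindent\textbf{Theorem A.} \emph{An irreducible Markov chain on a countable state space is positive recurrent if and only if it has a stationary distribution. That distribution gives positive mass to every state.}

\medskip\noindent\textbf{Theorem B (Kolmogorov's zero--one law).} \emph{Let $\varphi_1,\varphi_2,\dots$ be independent random elements. An event that belongs to $\sigma(\varphi_{m+1},\varphi_{m+2},\dots)$ for every $m$ has probability $0$ or $1$.}

\end{document}
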